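\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\pr}{{\rm Pr}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\cb}{\overline{\chi}}
\newcommand{\calL}{{\mathcal L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Joint Tail Decay Rates\\[4pt] of Gaussian Scale Mixtures}

\vskip 5mm
Claude. Autonomous unpublished manuscript
\vskip 6mm
{\large\bf Abstract}
\end{center}

A Gaussian scale mixture whose random scale has a Weibull-type tail is asymptotically independent, and Huser, Opitz and Thibaud (2017) determined the exact decay rate of its joint tail. Existing derivations combine a saddle-point result for products of Weibull-type variables with a joint tail expansion for elliptical or Gaussian vectors. We give a self-contained proof that needs neither. The marginal and joint tails are written as two instances of one univariate Gaussian integral. After a shift of the Gaussian mean its normalized integrand is uniformly bounded, and a single application of bounded convergence yields the coefficient of tail dependence, the logarithmic correction and the exact constant. The same integrals also give the companion result on asymptotic dependence.

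\vskip 4mm\noindent
{\bf Keywords:} asymptotic dependence and independence; change of measure; coefficient of tail dependence; random scale model; Weibull-type tail.

\section{Introduction}

\subsection{Motivation}

Multiplying a Gaussian process by an independent random scale is a simple way to strengthen the dependence between its extremes. \citet{HOT} quantified this effect and used it to build spatial models covering both asymptotic dependence classes; see \citet{DGO} for a recent review. Their main result, Theorem~2 of their paper, gives the exact joint tail of the copula when the scale has a Weibull-type tail. Their Theorem~3 treats regularly varying scales.

The original proof of the main result passes through the pseudo-polar representation of elliptical vectors. It finds the tail of the radius from the product lemma of \citet[Lemma~2.1]{AD}, and then applies \citet[Theorem~2.1 and Example~3]{H10}. The latter rests in turn on a joint tail expansion for elliptical vectors \citep{H07}, a marginal tail expansion \citep{Berman} and a second-order expansion of the quantile function. \citet{HW} take a similar route for scaled elliptical vectors.

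The shortest earlier approach that we know of is due to \citet[Proposition~8 and Example~9]{EOW}. They view a joint exceedance as an exceedance of the scale times the minimum of the Gaussian pair, take the tail of this minimum from bounds on the multivariate Mills ratio, and deduce the tail dependence coefficients from a general result on Weibull-type variables. To reach the exact joint tail in this way, one still needs the product lemma, and much of the work lies there. Its proof in \citet{AD} cuts an integral into three ranges, integrates by parts between upper and lower bounds, cuts the central range into three again, and invokes a saddle-point theorem of Fedoryuk. The proof in \citet{HW} also localizes in two stages before applying Laplace's approximation.

In this paper, we keep the reduction to the minimum and dispense with the other ingredients. The minimum has an explicit density, so that the joint tail is the same Gaussian integral as the marginal tail, up to a change of threshold and a weight. We shift the Gaussian mean so as to cancel the linear term in the exponent. What remains of the exponent is convex, and makes the normalized integrand bounded on the whole range of integration. No range has to be split, no remainder has to be estimated, and no quantile has to be expanded. Beyond calculus, the proof uses only bounded convergence.

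The theorems are those of \citet{HOT}, and our contribution is the proof. The density of the minimum is classical \citep{Roberts,Loperfido}, and \citet{FS} used its analogue for the maximum to study tail dependence in the skew-normal distribution. Shifting the mean is the Gaussian case of exponential tilting \citep{Cramer}, and our shift is the saddle point of \citet{AD}. The formula in Lemma~\ref{lem:shift} is a variant of their product formula, but it is proved here from scratch.

Notation for copulas is fixed in \S\ref{sec:copula}, and the Gaussian integrals are derived in \S\ref{sec:mix}. The theorems are stated in \S\ref{sec:tail} and discussed in \S\ref{sec:disc}. Their proofs are in the Appendix.

\subsection{Copulas and tail dependence coefficients}\label{sec:copula}

Let $X_1$ and $X_2$ have a common continuous and strictly increasing distribution function $G$. Denote their copula by $C$, and put $\Cb(u_1,u_2)=1-u_1-u_2+C(u_1,u_2)$. The coefficients $\chi$ and $\cb$ of \citet{Coles} are the limits as $u\to1$ of
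\[
\chi(u)=2-\frac{\log C(u,u)}{\log u},\qquad \cb(u)=\frac{2\log(1-u)}{\log\Cb(u,u)}-1 .
\]
For $x>1$, set $u=1-1/x$ and $t=G^{-1}(u)$, so that $t\to\infty$ as $x\to\infty$, and write
\begin{equation}\label{eq:J}
J(x)=\Cb(1-1/x,1-1/x)=\pr(X_1>t,X_2>t),\qquad 1/x=\pr(X_1>t).
\end{equation}
Since $C(u,u)=1-2/x+J(x)$ and $0\le J(x)\le 1/x$, we have
\begin{equation}\label{eq:chi}
\chi(u)=xJ(x)+O(1/x),\qquad \cb(u)=-\frac{2\log x}{\log J(x)}-1 .
\end{equation}
Both coefficients can therefore be read off from the decay of $J$.

\section{Gaussian scale mixtures}\label{sec:mix}

\subsection{Definition}

At two sites, a Gaussian scale mixture process has the form
\begin{equation}\label{eq:model}
(X_1,X_2)^T=R\,(W_1,W_2)^T,
\end{equation}
where $(W_1,W_2)^T$ is standard Gaussian with correlation $\rho\in(-1,1)$, and $R>0$ is independent of it. We write $\Fb(r)=\pr(R\ge r)$ and do not assume that $R$ has a density. The common margin $G$ is a mixture of Gaussian distributions, hence continuous and strictly increasing. The standard Gaussian density and survival function are denoted by $\phi$ and $\Pb$, and we set
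\[
a=\left(\frac{1-\rho}{1+\rho}\right)^{1/2},\qquad \sigma=\left(\frac{1+\rho}{2}\right)^{1/2},\qquad\text{so that}\quad 1-\sigma^2=a^2\sigma^2 .
\]

\subsection{Marginal and joint survival functions}

Given $W_1=w$, the variable $W_2$ is Gaussian with mean $\rho w$ and variance $1-\rho^2$, so it exceeds $w$ with probability $\Pb(aw)$. By symmetry, $\min(W_1,W_2)$ has density $2\Pb(aw)\phi(w)$. Conditioning on $W_1$ and on $\min(W_1,W_2)$, respectively, gives for $t>0$
\begin{equation}\label{eq:integrals}
\begin{aligned}
\pr(X_1>t)&=\int_0^\infty \Fb(t/w)\,\phi(w)\dd w,\\
\pr(X_1>t,X_2>t)&=2\int_0^\infty \Fb(t/w)\,\Pb(aw)\,\phi(w)\dd w .
\end{aligned}
\end{equation}
Atoms of $R$ affect only countably many values of $w$, and so play no role. For a weight function $m$, define
\[
I_m(t)=\int_0^\infty \Fb(t/w)\,m(w)\,\phi(w)\dd w .
\]
Replacing $w$ by $\sigma w$ in the second integral turns \eqref{eq:integrals} into
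\begin{equation}\label{eq:same}
\pr(X_1>t)=I_1(t),\qquad \pr(X_1>t,X_2>t)=I_h(t/\sigma),
\end{equation}
where $I_1$ has weight $m\equiv1$, and
\begin{equation}\label{eq:h}
h(w)=2\sigma\,\Pb(a\sigma w)\,e^{(a\sigma w)^2/2}\sim \frac{(2/\pi)^{1/2}}{a\,w},\qquad w\to\infty .
\end{equation}
The last step is the univariate Mills ratio: $y\Pb(y)/\phi(y)=\int_0^\infty e^{-u-u^2/(2y^2)}\dd u\to1$ as $y\to\infty$.

\section{Tail behavior of Gaussian scale mixtures}\label{sec:tail}

The following statements are Theorems~2 and~3 of \citet{HOT}, for the model \eqref{eq:model}.

\begin{theorem}[Asymptotic independence]\label{thm:AI}
Let $\alpha,\beta,\delta>0$ and $\gamma\in\mathbb R$, and assume that
\begin{equation}\label{eq:weibull}
\Fb(r)\sim\alpha r^\gamma\exp(-\delta r^\beta),\qquad r\to\infty .
\end{equation}
Put $\eta=\{(1+\rho)/2\}^{\beta/(\beta+2)}$. Then $\chi=0$, $\cb=2\eta-1$, and
\begin{equation}\label{eq:main}
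\Cb(1-1/x,1-1/x)=\calL(x)\,x^{-1/\eta},\qquad
\calL(x)\sim K(\log x)^{(1-1/\eta)\gamma/\beta-1/2},\quad x\to\infty .
\end{equation}
In particular, $\calL$ is slowly varying. The constant is
\begin{equation}\label{eq:K}
K=\frac{\eta^{1/2-\gamma/\beta}}{a}\left(\frac{\beta+2}{\pi\beta}\right)^{1/2}A^{1-1/\eta},\qquad
A=\frac{\alpha}{(\beta+2)^{1/2}}\left\{\frac{2}{\delta(\beta+2)}\right\}^{\gamma/\beta}.
\end{equation}
\end{theorem}

\begin{theorem}[Asymptotic dependence]\label{thm:AD}
Let $\gamma>0$, and assume that $\Fb(tr)/\Fb(t)\to r^{-\gamma}$ as $t\to\infty$ for every $r>0$. Then $\cb=1$,
\[
\chi=2\left[1-T\left\{(1+\gamma)^{1/2}(1-\rho)(1-\rho^2)^{-1/2};\gamma+1\right\}\right],
\]
and $\Cb(1-1/x,1-1/x)\sim\chi/x$ as $x\to\infty$. Here $T(\cdot\,;\nu)$ is the Student-$t$ distribution function with $\nu$ degrees of freedom.
\end{theorem}

Thus $\eta$ in Theorem~\ref{thm:AI} is the coefficient of tail dependence of \citet{LT}. The exponent of $\log x$ in \eqref{eq:main} is the original one in reduced form, because
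\[
\left(1-\frac1\eta\right)\frac{2\gamma+\beta}{2\beta}+\frac1{2\eta}-1=\left(1-\frac1\eta\right)\frac\gamma\beta-\frac12 .
\]
The constant \eqref{eq:K} also agrees with the original one, as we check at the end of the Appendix.

\section{Discussion}\label{sec:disc}

The representation \eqref{eq:same} shows where each term of \eqref{eq:main} comes from. The change of threshold from $t$ to $t/\sigma$ multiplies the exponent of the tail by $1/\eta$. The weight $h$ contributes $(\log x)^{-1/2}$, whatever the Weibull-type scale, and the other power of $\log x$ comes from the factor $r^\gamma$ in \eqref{eq:weibull}. For example, Model~2 of \citet{HOT} with $\beta>0$ has no such factor, so that $\calL(x)\sim K(\log x)^{-1/2}$ throughout that family.

The saving over a saddle-point argument comes from keeping the Gaussian density as the integrating measure. This measure is finite, so a constant bound on the integrand suffices to pass to the limit. Like the two theorems, the argument concerns the diagonal of the copula; we have not considered off-diagonal rates.

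\section*{Appendix: Proofs}

One lemma handles both integrals in \eqref{eq:same}.

\begin{lemma}[Shift of the Gaussian mean]\label{lem:shift}
Assume \eqref{eq:weibull}. Let $m:[0,\infty)\to(0,\infty)$ be continuous, with $m(w)\sim cw^k$ as $w\to\infty$ for some $c>0$ and $k\in\mathbb R$. Put $z=(\beta\delta t^\beta)^{1/(\beta+2)}$ and $r=t/z$, so that $\delta r^\beta=z^2/\beta$. Then
\[
I_m(t)\sim(\beta+2)^{-1/2}\,m(z)\,\Fb(r)\,e^{-z^2/2},\qquad t\to\infty .
\]
\end{lemma}

\begin{proof}
Note that $z,r\to\infty$ as $t\to\infty$. Write $\Fb(y)=p(y)\exp(-\delta y^\beta)$, so that $p(y)\sim\alpha y^\gamma$. Substitute $w=z+u$, and abbreviate $v=1+u/z$. Then $w=zv$, $t/w=r/v$ and $\phi(w)=e^{-z^2/2}e^{-z^2(v-1)}\phi(u)$. This gives the identity
\begin{equation}\label{eq:shift}
\frac{I_m(t)}{m(z)\Fb(r)e^{-z^2/2}}
=\int_{-z}^\infty\left\{\frac{p(r/v)}{p(r)}\,\frac{m(zv)}{m(z)}\,e^{-z^2\psi(v)}\right\}\phi(u)\dd u,
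\end{equation}
where
\[
\psi(v)=(v^{-\beta}-1)/\beta+v-1,\qquad v>0 .
\]
We have $\psi(1)=\psi'(1)=0$ and $\psi''(v)=(\beta+1)v^{-\beta-2}>0$. Hence $\psi\ge0$, and for each fixed $u$ the term in braces tends to $e^{-(\beta+1)u^2/2}$, as both ratios tend to one.

The term in braces is also bounded. Indeed, $\Fb$ is positive and monotone, and $m$ is positive and continuous, so $p(y)/(1+y)^\gamma$ and $m(y)/(1+y)^k$ are bounded away from $0$ and $\infty$ on $(0,\infty)$. Moreover, $(1+y\lambda)/(1+y)$ lies between $1$ and $\lambda$ for all $y,\lambda>0$. For $z\ge1$, the term in braces is therefore at most a constant times
\[
\max(v,1/v)^{|\gamma|+|k|}\,e^{-\psi(v)} .
\]
This function is bounded on $(0,\infty)$, because $\psi(v)$ grows like $v^{-\beta}/\beta$ at $0$ and like $v$ at $\infty$. By bounded convergence with respect to $\phi(u)\dd u$, the right-hand side of \eqref{eq:shift} tends to
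\[
\int_{-\infty}^\infty e^{-(\beta+1)u^2/2}\phi(u)\dd u=(\beta+2)^{-1/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AI}]
Let $t=G^{-1}(1-1/x)$, take $z$ and $r$ as in Lemma~\ref{lem:shift}, and put
\[
s=\delta r^\beta+z^2/2=(\beta+2)z^2/(2\beta).
\]
Since $r^\beta=2s/\{\delta(\beta+2)\}$, the lemma and \eqref{eq:weibull} give $I_m(t)\sim A\,m(z)\,s^{\gamma/\beta}e^{-s}$, with $A$ as in \eqref{eq:K}. Both $s$ and $z^2$ are proportional to $t^{2\beta/(\beta+2)}$, so replacing $t$ by $t/\sigma$ divides them by $\sigma^{2\beta/(\beta+2)}=\eta$. By \eqref{eq:J}, \eqref{eq:same} and \eqref{eq:h},
\begin{align*}
1/x&=I_1(t)\sim A\,s^{\gamma/\beta}e^{-s},\\
J(x)&=I_h(t/\sigma)\sim A\,\frac1a\left\{\frac{\eta(\beta+2)}{\pi\beta s}\right\}^{1/2}(s/\eta)^{\gamma/\beta}e^{-s/\eta}.
\end{align*}
Divide the second line by the first raised to the power $1/\eta$. The exponentials cancel, leaving
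\[
\calL(x)=x^{1/\eta}J(x)\sim K\,s^{(1-1/\eta)\gamma/\beta-1/2}.
\]
The first line also shows that $s\sim\log x$, which proves \eqref{eq:main}. As $\eta<1$, it follows from \eqref{eq:chi} that $\chi=0$ and $\cb=2\eta-1$.
\end{proof}

The next proof is the usual argument of \citet{Breiman}, used in this setting by \citet{Opitz}. We write it out for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:AD}]
The ratio $\Fb(y/2)/\Fb(y)$ is bounded on bounded subsets of $(0,\infty)$ and converges as $y\to\infty$, so it has a finite supremum $b\ge1$. Iteration and monotonicity give $\Fb(t/w)/\Fb(t)\le b\max(1,w)^{\log_2b}$ for all $t,w>0$. We may thus divide both integrals in \eqref{eq:integrals} by $\Fb(t)$ and apply dominated convergence:
\[
xJ(x)\to\frac{2\int_0^\infty w^\gamma\,\Pb(aw)\phi(w)\dd w}{\int_0^\infty w^\gamma\phi(w)\dd w}=2\,\pr(Z>aV),
\]
where $Z$ is standard Gaussian and $V>0$ is independent of $Z$, with density proportional to $w^\gamma\phi(w)$. Then $V^2$ is chi-squared with $\gamma+1$ degrees of freedom, so $(\gamma+1)^{1/2}Z/V$ has distribution $T(\cdot\,;\gamma+1)$. Since $a=(1-\rho)(1-\rho^2)^{-1/2}$, the limit is the stated value of $\chi$. It is positive, and \eqref{eq:chi} completes the proof.
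\end{proof}

Finally, we compare constants; this is not needed for the proofs. With $d=(\beta\delta)^{1/(\beta+2)}$, the auxiliary parameters in the appendix of \citet{HOT} are
\[
\alpha^\star=\alpha\left(\frac{2\pi}{\beta+2}\right)^{1/2}d^{1-\gamma},\qquad
\beta^\star=\frac{2\beta}{\beta+2},\qquad
\gamma^\star=\frac{2\gamma+\beta}{\beta+2},\qquad
\delta^\star=\frac{d^2}{\beta^\star},
\]
and their constant factorizes as
\[
\sigma^{\beta^\star-\gamma^\star}\times\frac{2}{a(2\pi\beta^\star)^{1/2}}\times
\left\{\frac{\alpha^\star(\delta^\star)^{-\gamma^\star/\beta^\star}}{(2\pi\beta^\star)^{1/2}}\right\}^{1-1/\eta}.
\]
The three factors equal $\eta^{1/2-\gamma/\beta}$, $a^{-1}\{(\beta+2)/(\pi\beta)\}^{1/2}$ and $A^{1-1/\eta}$, and their product is \eqref{eq:K}.

\end{document}
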